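# Minimax density estimation with locally identically distributed data and with arbitrary pairwise mixing bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded, compactly supported, $s$ times differentiable density on $\mathbf R^p$ is to be estimated from $T$ observations. We are given a bound for the distance of each marginal density from the target, and a bound for the mixing coefficient of each pair of observations. For every choice of these bounds we determine the minimax mean integrated squared error up to constant factors. Its order is the same for $\alpha$- and $\beta$-mixing, and a truncated time localized kernel estimator attains it. When the mixing bounds decrease with distance in a doubling metric space, the upper bound of Klemelä (2006), with optimized weights, cannot be improved. In general it can be far from the truth. If the data are identically distributed, a known random half of the pairs is independent, and the other pairs are unrestricted, then that bound is logarithmic, whereas the minimax rate is $(\log T/T)^{2s/(4s+p)}$. We also find the exact rates for polynomially sparse random patterns with polynomial drift, and we characterize how the minimax exponent can depend on $s$.

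**Key Words:** Dependency graph, kernel estimator, minimax lower bound, mixing coefficients, random graph, spatial data.

**Short title:** Arbitrary pairwise mixing bounds

## 1 Introduction

Let $X^1,\dots,X^T\in\mathbf R^p$ be observed at sites $\tau(1),\dots,\tau(T)$ of a metric space $(\mathbf T,\delta)$. The density of $X^t$ lies within $L_2$ distance $\Delta_t$ of a target density $g$, and the mixing coefficient of $X^t$ and $X^u$ is at most $b_{tu}$. Klemelä (2006) estimates $g$ with a kernel estimator that gives a weight $w_t$ to $X^t$. Two features set his framework apart: the metric space is arbitrary, and dependence is restricted only through pairs.

If the bandwidth and the weights in his $\beta$-mixing argument are optimized, the bound for the mean integrated squared error has the order

$$
B=\min\Big\{1,\ \min_w\Big[\Big(\sum_t w_t\Delta_t\Big)^2+\Big(\sum_{t,u}w_tw_ub_{tu}\Big)^{2s/(2s+p)}\Big]\Big\}.\tag{1}
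$$

Here $w$ runs over probability vectors, and we have included the trivial bound 1. We call $B$ the *energy bound*. His assumptions make the double sum $O(1/T)$ and lead to the rate $T^{-2s/(2s+p)}$.

We ask how far the energy bound can be improved, by any estimator. For bounded, compactly supported densities and known $b$ and $\Delta$, the answer has four parts.

1. The minimax risk is determined by a *repulsion coefficient* of the matrix $b$. This coefficient measures how much negative correlation a sparse random subset of the sites can have (Theorem 1).
2. If $b_{tu}$ is a nonincreasing function of distance in a doubling space, then $B$ is the minimax rate. This holds for every configuration of sites and every decay function (Theorem 2).
3. If the possibly dependent pairs form a random graph, the minimax rate can be much faster than $B$. Without drift, the rate $T^{-2s/(2s+p)}$ survives when each observation may depend on about $T^a$ others, exactly when $a<p/(2s+p)$. Beyond this threshold the exponent $2s/(4s+p)$ appears (Theorem 3).
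4. Two monotonicity conditions are the only restrictions on the minimax exponent as a function of $s$, when there is no drift and the sample sizes are unrestricted (Theorem 4).

In particular, no effective sample size computed from $b$ alone can in general be substituted for $T$ in the usual rate. The worth of a dependent sample depends on the bandwidth.

The closest minimax result we know is that of Mazzetto and Upfal (2023), who treat regular drift sequences for independent observations. For stationary sequences, Viennet (1997) and Rio (2017, Chapter 1) bound the integrated variance under summable $\beta$- and $\alpha$-mixing coefficients. Dependence along a graph is often handled with the fractional colourings of Janson (2004). Wang, Ramon and Guo (2014) optimize weights for networked examples, and Graham, Niu and Powell (2024) study kernel density estimators for dyadic data. These three papers use more than pairwise information. Park and Kwon (2026) obtain minimax rates graph by graph, for a covariance functional and bounded degrees. We are not aware of earlier minimax rates for density estimation under a general matrix of mixing bounds.

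Section 2 sets up the model and proves Theorems 1 and 2. Section 3 proves Theorems 3 and 4. Three lemmas are proved in the Appendix, of which Lemma 3 contains the main construction for random graphs.

Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $p$, $s$, $L$ and the kernel. We write $x\asymp y$ when $cy\le x\le Cy$. For a matrix, $\|\cdot\|$ is the operator norm.

## 2 Estimation under given drift bounds and mixing bounds

### 2.1 The densities and the truncated time localized kernel estimator

Fix integers $p,s\ge1$. Fix a $C^\infty$ density $g_0\le1/2$ which is supported in $[-1,2]^p$ and equals $1/2$ on $[0,1]^p$. Let $L\ge1+\max_{|\nu|=s}\|D^\nu g_0\|_2$. The class $\mathcal F$ consists of the $s$ times continuously differentiable densities $f$ on $\mathbf R^p$ which are supported in $[-1,2]^p$ and satisfy $f\le L$ and $\|D^\nu f\|_2\le L$ for $|\nu|=s$.

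**Definition 1** *Let $\Delta_1,\dots,\Delta_T\ge0$. The observations have target $g\in\mathcal F$ and drift bounds $\Delta$ if each $X^t$ has a density $f_t\in\mathcal F$ with $\|f_t-g\|_2\le\Delta_t$. The window of level $\epsilon\ge0$ is $W_\epsilon=\{t:\Delta_t\le\epsilon\}$.*

Fix a bounded kernel $K$ supported in $[-1/2,1/2]^p$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $K_h(x)=h^{-p}K(x/h)$.

**Definition 2** *For a probability vector $w$ and $0<h\le1$, the truncated time localized kernel estimator is*

$$
\tilde f=\min\{L,\max\{0,\hat f\}\},\qquad \hat f(x)=\sum_{t=1}^Tw_tK_h(x-X^t).
$$

The estimator $\hat f$ is that of Klemelä (2006).

### 2.2 Dependency concepts

#### 2.2.1 Mixing bounds

The coefficient $\beta(X^t,X^u)$ is the supremum of $|P_{t,u}(A)-(P_t\otimes P_u)(A)|$ over Borel sets $A$, where $P_{t,u}$ is the joint law and $P_t,P_u$ are the marginal laws. Restricting $A$ to product sets gives $\alpha(X^t,X^u)$.

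A *mixing matrix* is a symmetric matrix $b$ with entries in $[0,1]$ and $b_{tt}=1$. Define

$$
R_\beta=\inf_{\hat g}\ \sup\ E\|\hat g-g\|_2^2 .
$$

The supremum is over all $g\in\mathcal F$ and all joint laws with target $g$, drift bounds $\Delta$, and $\beta(X^t,X^u)\le b_{tu}$ for $t\ne u$. The estimator may use $b$ and $\Delta$. We define $R_\alpha$ in the same way, so that $R_\beta\le R_\alpha$.

#### 2.2.2 Repulsion coefficients

**Definition 3** *Let $W\subset\{1,\dots,T\}$, $0<\eta\le1$ and $\kappa\ge0$. A random vector $(Z_t)_{t\in W}$ is $(\eta,\kappa)$-admissible if*

$$
-1\le Z_t\le\eta^{-1}-1,\qquad EZ_t=0,\qquad |EZ_tZ_u+\kappa|\le b_{tu}/\eta\quad(t\ne u).\tag{2}
$$

*The repulsion coefficient $\kappa(W,\eta)$ is the largest $\kappa\in[0,1]$ for which such a vector exists. It equals 1 when $|W|\le1$.*

**Remark 1** The maximum exists by weak compactness. We use the following facts without comment.

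- Multiplying $Z$ by a constant lowers $\kappa$ to any smaller nonnegative value.
- The coefficient $\kappa(W,\eta)$ cannot decrease when $W$ or $\eta$ decreases.
- For $\eta\le1/2$, the range condition holds if $-1\le Z_t\le1/(2\eta)$.
- An $(\eta,\kappa)$-admissible vector exists if and only if some random set $S\subset W$ satisfies

$$
P(t\in S)=\eta,\qquad |P(t,u\in S)-(1-\kappa)\eta^2|\le\eta b_{tu}\quad(t\ne u).\tag{3}
$$

For the last fact, given $S$ take $Z_t=\eta^{-1}1\{t\in S\}-1$. Given $Z$, include the points $t$ in $S$ conditionally independently with probabilities $\eta(1+Z_t)$. We see from (3) that a pair with $b_{tu}=1$ imposes no restriction when $\kappa\le1$.

**Remark 2** One should think of $S$ as the set of observations that fall into a cube of volume $\eta$. For zero-one matrices, related graph parameters are the theta number of Lovász (1979) and the fractional cut covering number of Šámal (2009). They concern unit vectors and cuts, which correspond to $\eta$ of constant order. For densities, $\eta$ tends to zero with the bandwidth.

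### 2.3 Results

#### 2.3.1 The minimax risk

**Theorem 1** *For every $T$, every mixing matrix $b$ and all drift bounds $\Delta$,*

$$
c\rho\le R_\beta\le R_\alpha\le C\rho,\qquad
\rho=\inf_{0<h\le1,\ \epsilon\ge0}\big\{h^{2s}+\epsilon^2+\kappa(W_\epsilon,h^p)\big\}.
$$

*The upper bound is attained by the estimator of Definition 2 with suitable $h$ and $w$.*

*Proof.* For the upper bound, fix $h$ and $\epsilon$. Write $W=W_\epsilon$, $\eta=h^p$ and $\kappa=\kappa(W,\eta)$. The estimator vanishes outside $[-2,3]^p$, so its loss is at most $5^pL^2$. We may therefore assume $\eta\le1/2$ and $\kappa<1$. We use the weights on $W$ given by Lemma 1 below.

**Bias.** Taylor's formula with integral remainder gives

$$
\|E\hat f-g\|_2\le\sum_{t\in W}w_t\big(\|K_h*f_t-f_t\|_2+\|f_t-g\|_2\big)\le Ch^s+\epsilon.\tag{4}
$$

**Stochastic error.** Let $k$ be the positive or the negative part of $K$, and let $M=\|K\|_\infty$. We use a Fourier argument that can be found in Rio (2017, Chapter 1). By Plancherel's identity, $\int\operatorname{Cov}(k_h(x-X^t),k_h(x-X^u))\,dx$ equals

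$$
(2\pi)^{-p}\int|\widehat{k_h}(v)|^2\big[\operatorname{Cov}(\cos v\cdot X^t,\cos v\cdot X^u)+\operatorname{Cov}(\sin v\cdot X^t,\sin v\cdot X^u)\big]dv .
$$

Each covariance in the brackets is at most $4\alpha(X^t,X^u)$ in absolute value. The whole expression is thus at most $8M^2b_{tu}/\eta$ in absolute value.

Let $x$ be uniform on $[-2,3]^p$ and independent of the data, and put

$$
Z_t=\frac{k_h(x-X^t)-k_h*f_t(x)}{3LM}.
$$

We have $0\le k_h\le M/\eta$ and $0\le k_h*f_t\le LM$, so $Z$ is $(\eta,0)$-admissible. Applying Lemma 1 to both parts of $K$ gives

$$
\int E\min\{1,(\hat f-E\hat f)^2\}\le C\kappa.\tag{5}
$$

Since $0\le g\le L$,

$$
(\tilde f-g)^2\le\min\{L^2,(\hat f-g)^2\}\le2L^2\min\{1,(\hat f-E\hat f)^2\}+2(E\hat f-g)^2 .
$$

Now (4) and (5) show that the risk is at most $C(h^{2s}+\epsilon^2+\kappa)$.

**Two laws for a random set.** We turn to the lower bound. We have $\rho\le1$, and we may assume $\rho>0$. Put

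$$
h=1/\lceil(4/\rho)^{1/(2s)}\rceil,\qquad N=h^{-p},\qquad\eta=1/N,\qquad W=W_{h^s}.
$$

Then $c\rho\le h^{2s}\le\rho/4$, and $\kappa(W,\eta)\ge\rho-2h^{2s}\ge h^{2s}$. Let $a=c_0h^s$, where $c_0\le1/2$ is a small constant. There is a random set $S$ which satisfies (3) with $\kappa=a^2/(1+a^2)$.

For $\sigma=\pm1$, let $\Lambda_\sigma$ be the law of the following set $S'$. Draw $S$ and an independent fair sign $\zeta$. Then keep the points of $S$ independently with probability $(1+\sigma a)(1+\zeta a)/4$. This gives

$$
P(t\in S')=\frac{\eta(1+\sigma a)}4,\qquad P(t,u\in S')=\frac{(1+\sigma a)^2(1+a^2)}{16}P(t,u\in S).
$$

Because $(1+a^2)(1-\kappa)=1$, the common sign $\zeta$ cancels the repulsion:

$$
|\operatorname{Cov}(1\{t\in S'\},1\{u\in S'\})|\le\eta b_{tu}/4.\tag{6}
$$

The laws $\Lambda_+$ and $\Lambda_-$ have a common component of mass $1/2$, which corresponds to $\zeta=-\sigma$.

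**The observations.** Divide $[0,1]^p$ into cubes $Q_1,\dots,Q_N$ of side $h$. Fix a nonzero smooth function $\psi$ supported in $(0,1)^p$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_j(x)=\psi((x-x_j)/h)$, where $x_j$ is the lower corner of $Q_j$.

For $\omega\in\{-1,1\}^N$, draw $2N$ independent sets $S_{j,\sigma}\sim\Lambda_{\sigma\omega_j}$ and independent fair signs $\sigma_{tj}$. Given these, draw the observations independently as follows.

- If $t\in W$ and $j$ is the first index with $t\in S_{j,\sigma_{tj}}$, then $X^t$ has density $N(1_{Q_j}+\sigma_{tj}\psi_j)$.
- If $t\in W$ and there is no such index, then $X^t$ has density proportional to $g_0-\frac14\sum_j\pi_j1_{Q_j}$, where $\pi_j=(1-\eta/4)^{j-1}\in[3/4,1]$.
- If $t\notin W$, then $X^t$ has density $g_0$.

For $t\in W$, each index succeeds with probability $\eta/4$, whatever $\omega$ is. The pair $(j,\sigma)$ is therefore selected with probability $\pi_j\eta(1+\sigma\omega_ja)/8$. Hence $X^t$ has the density

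$$
g_\omega=g_0+\frac a4\sum_{j=1}^N\pi_j\omega_j\psi_j .
$$

We take $g_\omega$ as the target. It belongs to $\mathcal F$ when $c_0$ is small. For $t\notin W$ we have $\|g_0-g_\omega\|_2\le h^s<\Delta_t$, so the drift bounds hold.

The $\beta$-mixing coefficient of two indicators is twice their absolute covariance. Total variation distance is subadditive over products, and it does not increase under randomization. Thus (6) gives, for distinct $t,u\in W$,

$$
\beta(X^t,X^u)\le2N\cdot2\cdot\eta b_{tu}/4=b_{tu}.
$$

All other pairs are independent.

**Collecting the results.** We apply the argument of Assouad (1983). Let $\omega$ and $\omega'$ differ only in coordinate $j$. Only the laws of $S_{j,+}$ and $S_{j,-}$ change, so the two laws of the data have a common component of mass $1/4$. For every function $\hat g$,

$$
\int_{Q_j}(\hat g-g_\omega)^2+\int_{Q_j}(\hat g-g_{\omega'})^2\ge2(a\pi_j/4)^2\eta\|\psi\|_2^2 .
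$$

Integrate over the common component, average over $\omega$ and sum over $j$. This gives $R_\beta\ge ca^2\ge c\rho$. $\square$

The weights came from the following lemma, which is proved in Appendix A. It is in the spirit of the duality between affine estimators and moduli of continuity in Donoho and Liu (1991).

**Lemma 1** *Let $\eta\le1/2$ and $\kappa(W,\eta)<1$. There is a probability vector $w$ on $W$ such that every $(\eta,0)$-admissible vector $Z$ satisfies*

$$
E\min\Big\{1,\Big(\sum_tw_tZ_t\Big)^2\Big\}\le6\kappa(W,\eta).
$$

**Remark 3** It is enough to evaluate the repulsion coefficient at one point. For $0<h\le1$ and $\kappa=\kappa(W_{h^s},h^p)$, monotonicity gives

$$
\min\{h^{2s},\kappa\}\le\rho\le2h^{2s}+\kappa.\tag{7}
$$

#### 2.3.2 Sharpness of the energy bound

**Assumption 1** *We have $b_{tu}=\phi(\delta(\tau(t),\tau(u)))$, where $\phi$ is nonincreasing and $\phi(0)=1$. For every $y>0$, a closed ball of radius $2y$ in $\mathbf T$ contains at most $D$ points with mutual distances larger than $y/2$.*

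The second condition is the doubling property. Euclidean spaces and spheres have it, with $D$ depending only on the dimension. The sites are arbitrary, and $\phi$ may depend on $T$.

**Theorem 2** *For all $b$ and $\Delta$ we have $R_\alpha\le CB$. Under Assumption 1 we also have $R_\beta\ge cB$, where $c$ depends in addition on $D$.*

*Proof.* Let $\mathcal E(W)$ be the minimum of $\sum w_tw_ub_{tu}$ over probability vectors on $W$, and put $\mathcal E(\emptyset)=1$. Then

$$
B\le\inf_{\epsilon\ge0}\big\{\epsilon^2+\mathcal E(W_\epsilon)^{2s/(2s+p)}\big\}\le4B.\tag{8}
$$

The first inequality is immediate. For the second, note that the infimum is at most 1. Also, for any $w$, the window of level $\epsilon=2\sum w_t\Delta_t$ has $w$-mass at least $1/2$. Conditioning $w$ on this window multiplies the double sum by at most 4.

For $0<\mathcal E\le1$, the infimum of $h^{2s}+\min\{1,\mathcal Eh^{-p}\}$ over $0<h\le1$ has the order $\mathcal E^{2s/(2s+p)}$. The upper bound follows from Theorem 1, (8) and Lemma 2(i) below. For the lower bound it suffices to prove, for nonempty $W$ and $\eta\le1/2$, that

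$$
\kappa(W,\eta)\ge\min\{1,\mathcal E(W)/(128D\eta)\}.\tag{9}
$$

**A random partition.** Write $\delta_{tu}=\delta(\tau(t),\tau(u))$. Since $\phi$ is nonincreasing, there is a random variable $\varrho$, with values among the $\delta_{tu}$, such that $P(\varrho\ge\delta_{tu})=b_{tu}$.

Given $\varrho$, choose a maximal set of sites of $W$ with mutual distances larger than $\varrho/2$. Assign every $t\in W$ to a nearest chosen site. The resulting cells have diameter at most $\varrho$. If two cells are within distance $\varrho$, their centres are within distance $2\varrho$. So each cell is within distance $\varrho$ of at most $D$ cells, itself included.

Let $m_Q$ be the probability that $Q\subset W$ is a cell. Then

$$
\sum_{Q\ni t}m_Q=1,\qquad\sum_{Q\ni t,u}m_Q\le b_{tu}.
$$

Write $w(Q)=\sum_{t\in Q}w_t$. Using $2w(Q)w(Q')\le w(Q)^2+w(Q')^2$, we get for every probability vector $w$

$$
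\sum_{t,u}w_tw_ub_{tu}=E\sum_{t,u}w_tw_u1\{\delta_{tu}\le\varrho\}\le D\sum_Qm_Qw(Q)^2 .
$$

**An admissible vector.** Let $w$ minimize $\sum_Qm_Qw(Q)^2$, and call the minimum $\mathcal E_0$. Then $\mathcal E(W)/D\le\mathcal E_0\le1$. The first order condition gives $\sum_{Q\ni t}m_Qw(Q)\ge\mathcal E_0$ for all $t\in W$.

Draw $Q$ with probability $m_Qw(Q)^2/\mathcal E_0$, and put

$$
Y_t=\frac{\mathcal E_0}{2w(Q)}\,1\{t\in Q,\ w(Q)\ge\mathcal E_0/2\}\in[0,1].
$$

With $\eta_0=\mathcal E_0/4$ we have

$$
EY_t\ge\tfrac12(\mathcal E_0-\mathcal E_0/2)=\eta_0,\qquad 0\le EY_tY_u\le\eta_0b_{tu}.
$$

Scale each $Y_t$ down so that its mean is $\eta_0$. The vector $(Y_t/\eta_0-1)$ is then $(\eta_0,1)$-admissible, so $\kappa(W,\eta_0)=1$. Monotonicity gives (9) for $\eta\le\eta_0$, and Lemma 2(ii) gives it for $\eta>\eta_0$. $\square$

The next lemma is proved in Appendix B.

**Lemma 2** *(i) We have $\kappa(W,\eta)\le\mathcal E(W)/\eta$. (ii) If $\eta\le\eta'\le1/2$, then $\eta\,\kappa(W,\eta)\le32\,\eta'\kappa(W,\eta')$.*

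## 3 Rates of convergence without the doubling property

### 3.1 Random patterns of dependence

Let $b_{tu}$, $t<u$, be independent Bernoulli variables with mean $q$. A pair with $b_{tu}=0$ must be independent, and a pair with $b_{tu}=1$ is unrestricted. The matrix is drawn once, and the minimax risk is computed for the realized matrix.

For $0<\lambda<\infty$ let $\Delta_t=((T+1-t)/T)^\lambda$. This corresponds to estimating the current density under a Hölder drift. We write $\lambda=\infty$ for the case $\Delta\equiv0$. Put

$$
\theta=p/s+1/\lambda,\qquad\gamma_0=2/(2+\theta).
$$

**Theorem 3** *Fix $\gamma\ge0$ and $0<\lambda\le\infty$, and let $q=T^{-\gamma}/2$. With probability tending to one as $T\to\infty$, we have $R_\alpha\asymp R_\beta\asymp r_T$, where*

$$
r_T=\begin{cases}
T^{-2/(2+\theta)},&\gamma>\gamma_0,\\[3pt]
\Big(\dfrac{\log T}{T\log\log T}\Big)^{2/(2+\theta)},&\gamma=\gamma_0,\\[9pt]
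\Big(\dfrac{q\log T}{T}\Big)^{2/(4+\theta)},&\gamma<\gamma_0 .
\end{cases}
$$

*The constants may depend also on $\gamma$ and $\lambda$.*

*Proof.* Let $h^{2s}=r_T$, $W=W_{h^s}$, $n=|W|$, $\eta=h^p$ and $k=n\eta$. Then $k\asymp Tr_T^{\theta/2}$. Both $k$ and $1/\eta$ grow at least as a positive power of $T$. Hence Lemma 3 below applies, and $\log n\asymp\log T$. By Theorem 1 and (7), it remains to check that $(1+x(qk))/k\asymp r_T$, where $x(\cdot)$ has the order (10).

If $\gamma>\gamma_0$, then $k\asymp1/r_T$ and $qk\asymp T^{\gamma_0-\gamma}$. Thus $x(qk)$ is bounded.

If $\gamma=\gamma_0$, put $l=\log T/\log\log T$. Then $k\asymp l/r_T$ and $qk\asymp l^{\theta/(2+\theta)}$. Thus $x(qk)\asymp l$.

If $\gamma<\gamma_0$, then $k\asymp q\log T/r_T^2$ and $q/r_T\to\infty$. Thus $qk/\log n\to\infty$, and $x(qk)\asymp q\log T/r_T\to\infty$.

In each case the required relation follows. $\square$

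To state the lemma, put $H(y)=(1+y)\log(1+y)-y$ and $\ell=\log n$. For $\mu>0$, let $x(\mu)$ be the positive solution of $\mu H(x/\mu)=\ell$. Since $H$ is convex and $H(0)=0$, the function $x(\mu)$ is nondecreasing and $x(\mu)/\mu$ is nonincreasing. The growth of $H$ gives

$$
x(\mu)\asymp\begin{cases}\ell/\log(e\ell/\mu),&\mu\le\ell,\\ \sqrt{\mu\ell},&\mu\ge\ell,\end{cases}
\qquad\text{and}\qquad x(\mu)\ge\sqrt{2\mu\ell}.\tag{10}
$$

**Lemma 3** *Fix $0<\iota<1/2$. Let $|W|=n$, $n^{-1+\iota}\le\eta\le n^{-\iota}$ and $0<q\le1/2$. Let $b_{tu}$, $t<u$, be independent Bernoulli variables with mean $q$. With probability tending to one as $n\to\infty$,*

$$
\kappa(W,\eta)\asymp\frac{1+x(qn\eta)}{n\eta}.
$$

*The constants depend only on $\iota$.*

The proof is in Appendix C.

**Remark 4** Take $q=1/2$ and no drift. By Motzkin and Straus (1965), the minimum of $\sum w_tw_ub_{tu}$ is the reciprocal of the independence number of the graph. That number has the order $\log T$, so

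$$
B\asymp(\log T)^{-2s/(2s+p)},\qquad R_\beta\asymp(\log T/T)^{2s/(4s+p)} .
$$

The theta number of this graph has the order $\sqrt T$ (Juhász 1982). Using it as a sample size gives $T^{-s/(2s+p)}$, which is still too large by a power of $T$. The sample is worth $(T/\log T)^{(2s+p)/(4s+p)}$ independent observations, a number which depends on $s$ and $p$.

**Remark 5** Give distinct sites distance 1 when $b_{tu}=1$ and distance 2 otherwise. Then $b$ is a nonincreasing function of a metric. So Theorem 2 fails without the doubling property.

### 3.2 The possible exponents

Let $p$ be fixed and let $\Delta\equiv0$. For each $s$, fix a value of $L$ as in Section 2.1. For a sequence of mixing matrices $b^{(n)}$, let $R^{(n)}_s$ be either of the two minimax risks at smoothness $s$. Here $n$ is only an index, and the sizes of the matrices are unrestricted.

**Theorem 4** *Let $e_1,e_2,\dots$ be positive, and put $\nu_s=e_s(2s+p)/(2s)$. There are mixing matrices with $R^{(n)}_s=n^{-e_s+o(1)}$ for every fixed $s$ if and only if $e_s$ is nondecreasing and $\nu_s$ is nonincreasing.*

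*Proof.* Write $\rho_s$ for the quantity in Theorem 1, and $\kappa(\eta)$ for the repulsion coefficient of the set of all sites.

**Necessity.** Let $s<s'$. Clearly $\rho_{s'}\le\rho_s$, so $e_s\le e_{s'}$.

Put $h'=(2\rho_{s'})^{1/(2s')}$, which tends to zero. The definition of $\rho_{s'}$ and monotonicity give $\kappa(h'^p)\le h'^{2s'}$. For $h=h'^{(2s'+p)/(2s+p)}\le h'$, Lemma 2(ii) gives

$$
\kappa(h^p)\le32h'^{2s'+p}h^{-p}=32h^{2s}.
$$

Hence $\rho_s\le33h^{2s}$, which yields $\nu_s\ge\nu_{s'}$.

**One block.** We use a variant of the graphs of Frankl and Rödl (1987). Let $a,z\in(0,1/2]$, and choose $m$ with $2e^{-mz^2/2}\le z$. On the sites $\{-1,1\}^m$, put $b_{tu}=z$ if $|t\cdot u/m+a|\le z$, and $b_{tu}=1$ otherwise. We claim that for $\eta\le1/2$,

$$
\max\{a,\min\{1,z/\eta\}\}\le\kappa(\eta)\le4a\log(1/\eta)+2z/\eta.\tag{11}
$$

The zero vector gives the lower bound $\min\{1,z/\eta\}$. The vector $Z_t=\sigma t_J$, with a fair sign $\sigma$ and an independent uniform coordinate $J$, has $EZ_tZ_u=t\cdot u/m$. It gives the lower bound $a$.

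For the upper bound we use reverse hypercontractivity (Borell 1982; Mossel et al. 2006). Let $(t_i,t'_i)$, $i\le m$, be independent pairs of fair signs with correlation $a$. If $S,S'\subset\{-1,1\}^m$ both have uniform measure $v$, then

$$
P(t\in S,\ t'\in S')\ge v^{2/(1-a)}.
$$

Let $S$ satisfy (3) and be independent of $(t,t')$. Take $u=-t'$ and $S'=-S$. Jensen's inequality gives

$$
P(t,u\in S)\ge\eta^{2/(1-a)}\ge\eta^2\big(1-4a\log(1/\eta)\big).
$$

By Hoeffding's inequality, $b_{tu}=z$ except with probability at most $z$. Thus (3) gives $P(t,u\in S)\le(1-\kappa)\eta^2+2z\eta$, and (11) follows.

**Sufficiency.** Take $n$ blocks, with parameters $a_i=n^{-e_i}/2$ and $z_i=n^{-\nu_i}/2$ for $i\le n$. Put $b_{tu}=1$ for sites in different blocks. Then $\kappa(\eta)$ is the minimum of the coefficients of the blocks.

Fix $s$, let $n$ be large, and let $h^{2s}=n^{-e_s}$. Then $z_s/h^p=a_s$. Block $s$ gives $\kappa(h^p)=O(n^{-e_s}\log n)$. For $i\le s$ we have $a_i\ge a_s$, and for $i\ge s$ we have $z_i\ge z_s$. By (11), every block has a coefficient of at least $a_s$. Theorem 1 and (7) complete the proof. $\square$

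**Remark 6** Under Assumption 1 with a fixed $D$, Theorem 2 forces $\nu_s$ to be constant. At the other extreme, Theorem 4 allows $e_s$ to be constant, so that further derivatives do not improve the exponent at all.

**Remark 7** Our lower bounds concern pairwise coefficients, as used by Klemelä (2006). We do not claim them under stronger conditions on the $\sigma$-fields generated by sets of observations. We also make no claim about computing the weights of Lemma 1 efficiently.

## References

Assouad, P. (1983), 'Deux remarques sur l'estimation', *C. R. Acad. Sci. Paris Sér. I* **296**, 1021–1024.

Borell, C. (1982), 'Positivity improving operators and hypercontractivity', *Math. Z.* **180**, 225–234.

Donoho, D. L. and Liu, R. C. (1991), 'Geometrizing rates of convergence, III', *Ann. Statist.* **19**, 668–701.

Frankl, P. and Rödl, V. (1987), 'Forbidden intersections', *Trans. Amer. Math. Soc.* **300**, 259–286.

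Graham, B. S., Niu, F. and Powell, J. L. (2024), 'Kernel density estimation for undirected dyadic data', *J. Econometrics* **240**(2).

Janson, S. (2004), 'Large deviations for sums of partly dependent random variables', *Random Structures Algorithms* **24**, 234–248.

Juhász, F. (1982), 'The asymptotic behaviour of Lovász' ϑ function for random graphs', *Combinatorica* **2**, 153–155.

Klemelä, J. (2006), 'Density estimation with locally identically distributed data and with locally stationary data', manuscript, University of Mannheim.

Lei, J. and Rinaldo, A. (2015), 'Consistency of spectral clustering in stochastic block models', *Ann. Statist.* **43**, 215–237.

Lovász, L. (1979), 'On the Shannon capacity of a graph', *IEEE Trans. Inform. Theory* **25**, 1–7.

Mazzetto, A. and Upfal, E. (2023), 'Nonparametric density estimation under distribution drift', arXiv:2302.02460.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006), 'Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality', *Israel J. Math.* **154**, 299–336.

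Motzkin, T. S. and Straus, E. G. (1965), 'Maxima for graphs and a new proof of a theorem of Turán', *Canad. J. Math.* **17**, 533–540.

Park, Y. and Kwon, J. (2026), 'Minimax testing and estimation of weighted covariance on dependency graphs with unknown means', arXiv:2611.36490.

Rio, E. (2017), *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

Šámal, R. (2009), 'Cubical coloring – fractional covering by cuts and semidefinite programming', arXiv:0911.2589.

Viennet, G. (1997), 'Inequalities for absolutely regular sequences: application to density estimation', *Probab. Theory Relat. Fields* **107**, 467–492.

Wang, Y., Ramon, J. and Guo, Z.-C. (2014), 'Learning from networked examples', arXiv:1405.2600.

## A Proof of Lemma 1

Consider all joint laws of an $(\eta,0)$-admissible vector $Z$ and a centred variable $\xi\in[-1,1]$. The constraints are linear in the law and weakly closed. The vectors $(2EZ_t\xi-E\xi^2)_{t\in W}$ therefore form a compact convex set, which contains zero.

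By the minimax theorem there are $v\ge0$ and a probability vector $w$ with two properties. First, every such law satisfies

$$
2E\Big(\sum_tw_tZ_t\Big)\xi-E\xi^2\le v.\tag{12}
$$

Second, some such law satisfies $2EZ_t\xi-E\xi^2\ge v$ for all $t$.

Suppose $v>0$ and take the latter law. Choose $a_t\in(0,1]$ with $2a_tEZ_t\xi-E\xi^2=v$, and put $Z'_t=(a_tZ_t-\xi)/2$. These variables are centred and lie in $[-1,1/(2\eta)]$. For $t\ne u$,

$$
4EZ'_tZ'_u=a_ta_uEZ_tZ_u-v .
$$

Thus $Z'$ is $(\eta,v/4)$-admissible. Since $\kappa(W,\eta)<1$, we get $v\le4\kappa(W,\eta)$.

Now let $Z$ be any $(\eta,0)$-admissible vector. Put $\bar Z=\sum w_tZ_t$, and let $\chi$ be $\bar Z$ truncated to $[-1,1]$. Apply (12) with $\xi=(\chi-E\chi)/2$. Since $E\bar Z=0$ and $\bar Z\chi\ge\chi^2$, we obtain $\frac34E\chi^2\le v$. Hence $E\chi^2\le\frac{16}3\kappa(W,\eta)$. $\square$

## B Proof of Lemma 2

Both claims are trivial for empty $W$. Write $\kappa=\kappa(W,\eta)$.

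(i) An $(\eta,\kappa)$-admissible vector has $EZ_t^2\le1/\eta-1\le b_{tt}/\eta-\kappa$. For every probability vector $w$ it follows that

$$
0\le E\Big(\sum_tw_tZ_t\Big)^2\le\eta^{-1}\sum_{t,u}w_tw_ub_{tu}-\kappa .
$$

(ii) Let $m=\max\{1,\lfloor\eta'/(2\eta)\rfloor\}$, so that $\eta'/4\le m\eta\le\eta'$. Let $S'$ be the union of $m$ independent copies of a set $S$ satisfying (3). With $F(y)=(1-2\eta+y)^m$,

$$
\operatorname{Cov}(1\{t\in S'\},1\{u\in S'\})=F(P(t,u\in S))-F(\eta^2).
$$

On $[0,\eta]$ we have $m/2\le F'\le m$. This is clear for $m=1$, and for $m\ge2$ it follows from $m\eta\le1/4$. The covariance is therefore within $m\eta b_{tu}$ of $-v$, where

$$
v=F(\eta^2)-F((1-\kappa)\eta^2)\ge m\kappa\eta^2/2 .
$$

The variables $(1\{t\in S'\}-P(t\in S'))/(2\eta')$ thus form an $(\eta',v/(4\eta'^2))$-admissible vector. Finally, $v/(4\eta'^2)\ge\kappa\eta/(32\eta')$. $\square$

## C Proof of Lemma 3

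Throughout, $n$ is large and constants depend only on $\iota$. By Lemma 2(ii) and the monotonicity properties of $x(\cdot)$, changing $\eta$ by a factor of at most two changes both sides of the claim by a bounded factor. After decreasing $\iota$, we may therefore assume that $k=n\eta$ is an integer.

Put $\mu=qk$ and $x=x(\mu)$. By (10), $x^2\le Ck\ell$, and so $x=o(k)$. We regard the pairs with $b_{tu}=1$ as the edges of a graph on $W$.

### C.1 Upper bound

Let $e(S)$ be the number of edges in a fixed set $S$ of size $m\ge1$. It is binomial with mean at most $qm^2/2$. Chernoff's bound and the inequality $H(6y)\ge6H(y)$ give

$$
P\big(e(S)\ge qm^2/2+3m\,x(qm)\big)\le\exp\Big\{-\frac{qm^2}2H\Big(\frac{6x(qm)}{qm}\Big)\Big\}\le n^{-3m}.
$$

Also $m\,x(qm)\le mx\max\{1,m/k\}\le x(k+m^2/k)$.

Let $I(S)$ be the number of ordered pairs in $S$ with $b_{tu}=0$. A union bound shows that, with probability tending to one,

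$$
I(S)\ge(1-q-6x/k)|S|^2-|S|-6xk\quad\text{for all }S\subset W.\tag{13}
$$

By Chebyshev's inequality we may also assume $I(W)\le(1-q)n^2+n\ell$.

Fix such a graph and let $S$ satisfy (3). Then $E|S|=k$, $E|S|^2\ge k^2$ and $EI(S)=(1-\kappa)\eta^2I(W)$. Taking expectations in (13), we get

$$
(1-\kappa)(1-q)k^2+k\eta\ell\ge(1-q)k^2-k-12xk .
$$

Since $q\le1/2$ and $\eta\ell\le1$, it follows that $\kappa\le(4+24x)/k$.

### C.2 Lower bound

A uniform subset of size $k$ satisfies (3) with $\kappa=(n-k)/(k(n-1))\ge1/(2k)$. We may therefore assume $x\ge x_0$, for a large constant $x_0$. Then $d=qn\ge n^{\iota/2}$, since otherwise $\mu\le n^{-\iota/2}$ and (10) would give $x\le C/\iota$.

We select a random seed together with the vertices that have unusually many neighbours in it. This is the usual greedy way to find a dense subgraph. The difficulty is that (2) requires *exactly* the same covariance on every non-edge. We achieve this by adding an independent correction.

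**The graph.** Let $\mathcal N_t$ be the set of neighbours of $t$. Put $d_t=|\mathcal N_t|$ and $d_{tu}=|\mathcal N_t\cap\mathcal N_u|$. Let $A$ be the adjacency matrix and $J$ the matrix of ones. With probability tending to one,

$$
|d_t-d|\le d^{2/3},\qquad|d_{tu}-q^2n|\le d^{2/3}\quad(t\ne u),\qquad\|A-qJ\|\le C\sqrt d.\tag{14}
$$

The first two bounds follow from Bernstein's inequality and a union bound. The third follows from Lei and Rinaldo (2015, Theorem 5.2): if $qn\ge\log n$, then $\|A-EA\|\le C\sqrt{qn}$ with probability at least $1-1/n$. From now on the graph is fixed and satisfies (14). In particular $q/2\le d_t/n\le\min\{2q,3/4\}$.

For a uniform vertex $v$, let $\Gamma$ be the correlation matrix of the indicators $1\{v\in\mathcal N_t\}$. Their variances are at least $q/8$. Their covariance matrix is $n^{-1}A\Pi A$, where $\Pi=I-J/n$, and its off-diagonal entries are $d_{tu}/n-d_td_u/n^2$. Since $A\Pi=(A-qJ)\Pi$, (14) gives

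$$
\|\Gamma\|\le C,\qquad|\Gamma_{tu}|\le Cd^{-1/3}\le Cn^{-\iota/6}\quad(t\ne u).\tag{15}
$$

**The seed.** Draw $v_1,\dots,v_k$ independently and uniformly from $W$, and let $U=\{v_1,\dots,v_k\}$. The count $N_t=\#\{i:v_i\in\mathcal N_t\}$ is binomial. Its mean $\mu_t=kd_t/n$ lies in $[\mu/2,2\mu]$ and is at most $3k/4$.

Put $M=n^{\iota/24}$ and $y=c_1x$, where $c_1\le1/4$ is a small constant. We take $x_0\ge2/c_1$, so that $y\ge2$. We claim that

$$
P(N_t\ge\mu_t+y)\ge1/M.\tag{16}
$$

Let $j=\mu_t+z$ be an integer with $y\le z\le2y$. Then $0<j<k$. Stirling's bound for binomial coefficients and the inequality $H(-v)\le v^2$, $0\le v<1$, give

$$
P(N_t=j)\ge(8j)^{-1/2}\exp\Big\{-\mu_tH\Big(\frac z{\mu_t}\Big)-\frac{z^2}{k-\mu_t}\Big\}.
$$

By convexity, $\mu_tH(z/\mu_t)\le(\mu/2)H(4c_1x/\mu)\le2c_1\ell$. Also $z^2/(k-\mu_t)\le16c_1^2x^2/k\le Cc_1^2\ell$. There are at least $y/2$ such integers $j$, and each is at most $Cx^2$ because $\mu\le x^2$. Summing over $j$ gives the lower bound $c\,c_1n^{-2c_1-Cc_1^2}$. This proves (16) when $c_1$ is small.

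**Negative covariances.** Let $\eta_1=P(t\in U)\in[\eta/2,\eta]$. Define the centred variables

$$
G_t=\frac{1\{t\in U\}}{\eta_1}-1\in[-1,2/\eta],\qquad
F_t=\frac{1\{N_t\ge\mu_t+y\}}{P(N_t\ge\mu_t+y)}-1\in[-1,M].
$$

By symmetry $EG_tG_u=-a_*$ for all $t\ne u$. Here $a_*\le1$, and $a_*\ge0$ because $(1-2/n)^k\le(1-1/n)^{2k}$.

Let $b_{tu}=0$. Given $u\notin U$, the count $N_t$ is binomial with success probability $d_t/(n-1)$. With $n'=n-d_t$, the likelihood ratio of this law to the unconditional law is

$$
(1-1/n)^{-k}(1-1/n')^{k-N_t}.
$$

When $N_t\ge\mu_t+y$ we have $k-N_t\le\eta n'-y$. The logarithm of the ratio is then at least

$$
\eta-(\eta n'-y)\Big(\frac1{n'}+\frac1{n'^2}\Big)\ge\frac{y-\eta}{n'}\ge\frac y{2n}.
$$

Hence $E(F_t\mid u\notin U)\ge y/(2n)$, and

$$
EF_tG_u=-\frac{1-\eta_1}{\eta_1}E(F_t\mid u\notin U)=-a_t,\qquad a_t\ge a:=\frac y{4k}.
$$

The number $a_t$ does not depend on the non-neighbour $u$. Put $F'_t=(a/a_t)F_t$. Then

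$$
EF'_tG_u=-a\quad\text{whenever }b_{tu}=0.\tag{17}
$$

**The unwanted covariances.** Let $\chi_{ti}$ be the standardized indicator of $v_i\in\mathcal N_t$. The variable $F'_t$ is a centred function of $k$ independent binary variables. It therefore has an orthonormal expansion

$$
F'_t=\sum_{\emptyset\ne Q\subset\{1,\dots,k\}}c_{t,Q}\prod_{i\in Q}\chi_{ti},\qquad\sum_Qc_{t,Q}^2=\operatorname{Var}F'_t\le M .
$$

Let $D_Q$ be the diagonal matrix with entries $c_{t,Q}$, and let $\Gamma^{\circ j}$ be the $j$th entrywise power of $\Gamma$. The covariance matrix of $F'$ is $\sum_QD_Q\Gamma^{\circ|Q|}D_Q$.

By Schur's product theorem, $\Gamma^{\circ j}$ and $(\|\Gamma\|I-\Gamma)\circ\Gamma^{\circ(j-1)}=\|\Gamma\|I-\Gamma^{\circ j}$ are positive semidefinite. So the covariance matrix has norm at most $M\|\Gamma\|$. By the Cauchy–Schwarz inequality, its entry $(t,u)$ is at most $M|\Gamma_{tu}|$ in absolute value.

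Let $\Sigma$ be this matrix with its diagonal replaced by zero. By (15),

$$
\|\Sigma\|\le Cn^{\iota/24},\qquad\max_{t,u}|\Sigma_{tu}|\le Cn^{-\iota/8}.\tag{18}
$$

**The correction.** We construct a centred vector $V$, independent of the seed, such that

$$
-3\le V_t\le2/\eta+1,\qquad EV_tV_u=-\Sigma_{tu}\quad(t\ne u).\tag{19}
$$

Let $\varepsilon_t$ be independent, equal to $1$ and to $-1$ with probability $\eta/2$ each, and zero otherwise. Since $\eta\|\Sigma\|\le1/2$, we can write $(I-\eta\Sigma)^{1/2}=I+\eta\Theta$, where

$$
\|\Theta\|\le\|\Sigma\|,\qquad\|\Theta+\Sigma/2\|\le\eta\|\Sigma\|^2 .
$$

The vector $V^0=\eta^{-1}\varepsilon+\Theta\varepsilon$ has the covariance matrix $\eta^{-1}I-\Sigma$.

By (18), all $|\Theta_{tu}|$ and all variances of $(\Theta\varepsilon)_t$ are at most $Cn^{-\iota/8}$. Let $\Omega=\{\max_t|(\Theta\varepsilon)_t|\le1\}$. Bernstein's inequality gives $P(\Omega^c)\le2n\exp(-cn^{\iota/8})$. Put

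$$
V^1_t=V^0_t1_\Omega+\eta^{-1}|\varepsilon_t|-1\in[-2,2/\eta].
$$

The term $V^0_t1_\Omega$ is odd in $\varepsilon$. It is therefore centred and uncorrelated with every $|\varepsilon_u|$. Hence $V^1$ is centred, and for $t\ne u$,

$$
EV^1_tV^1_u=-\Sigma_{tu}-\Xi_{tu},\qquad\Xi_{tu}=EV^0_tV^0_u1_{\Omega^c}.
$$

Since $|V^0_t|\le2n$, we have $|\Xi_{tu}|\le n^{-2}$.

Take new independent fair signs $\sigma_{tu}$ for $t<u$, and put $\sigma_{ut}=\operatorname{sign}(\Xi_{tu})\sigma_{tu}$. The centred variables $V^2_t=\sum_{u\ne t}|\Xi_{tu}|^{1/2}\sigma_{tu}$ satisfy $|V^2_t|\le1$ and $EV^2_tV^2_u=\Xi_{tu}$. Thus $V=V^1+V^2$ satisfies (19).

**Collecting the results.** Put $Z_t=(G_t+F'_t+V_t)/10$. These variables are centred. They lie in $[-1,1/(2\eta)]$, because $M+1\le1/\eta$. When $b_{tu}=0$, (17) and (19) give

$$
100\,EZ_tZ_u=-a_*-2a+\Sigma_{tu}-\Sigma_{tu}=-(a_*+2a).
$$

We have $(a_*+2a)/100\le1$, so the pairs with $b_{tu}=1$ impose no restriction. Therefore

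$$
\kappa(W,\eta)\ge\frac a{50}=\frac{c_1x}{200k}.
$$

Together with the bound $\kappa(W,\eta)\ge1/(2k)$, this proves the lemma. $\square$
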